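# Optimal Image Warps for Equivariance in Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the translations of a resampled pinhole image can imitate camera rotations. For every circular field of view below $180^\circ$, we solve three minimax versions of this problem exactly, without assuming any symmetry of the resampling. The stereographic projection is optimal for imitating finite pitch-yaw rotations, a rescaled azimuthal equidistant projection for imitating infinitesimal ones, and Lambert's equal-area projection for keeping distances unchanged. Each is characterized by its optimality. If a translation may be compared with any rotation, the least error on a field of view of angular radius $r$ is $r^3/8+O(r^5)$.

## 1 Introduction

A convolutional neural network (CNN) is equivariant to translations of the grid on which it operates. If an image $f$ is first resampled to $f\circ W^{-1}$, the built-in symmetries of the network become, apart from boundary effects, the maps
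$$T_a(y)=W^{-1}\bigl(W(y)+a\bigr).$$
Choosing the warp $W$ therefore means choosing the inductive bias. For instance, suppose that a camera turns so that an object moves from the center of the picture to its edge. A filter matched to the object will still match it if this motion is close to some $T_a$.

Brynte, Bökman, Flinth and Kahl [1] showed that camera rotations give the only *rigidity preserving* image transformations. They proposed the pitch-yaw (PY) warp, which is the azimuthal equidistant projection, to make the maps $T_a$ resemble such rotations.

We ask how close to rigidity preserving the translations can be made by *any* warp, and which warp achieves this.

### 1.1 Related work

Henriques and Vedaldi [5] obtain exact equivariance to two-parameter abelian groups by warping. Pitches and yaws generate all of $\mathrm{SO}(3)$, so they do not form such a group. In [1], PY-translations and ordinary translations are compared with rotations through Taylor expansions. No bound valid for all warps is given, and the analysis of other resamplings is left open. Particular projections have also been advocated for their low distortion, for example by Fleck [3] (the stereographic projection) and by Eder and Frahm [2].

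The closest optimality result we know is Milnor's theorem [7]: the azimuthal equidistant projection has the least bi-Lipschitz distortion among planar maps of a spherical cap. See Petrunin [8] for recent work on other convex regions. That problem concerns the Euclidean metric of the plane, whereas ours concerns its translation group. Our Lemma 2 adapts Milnor's comparison of radius with circumference.

For finite motions we use inscribed hexagons, an idea familiar from Gołąb's bound on the perimeter of the unit circle of a normed plane [4]. We find them with an oriented case of Lévy's universal chord theorem (see Hopf [6]). The formula we use for rotations is the spherical form of Möbius addition [9].

### 1.2 Contributions

For a field of view of angular radius $r<\pi/2$, we prove the following.

| Worst-case error | Least value | Optimal warp | Theorem |
|---|---|---|---|
| Deviation from the matching pitch-yaw, per unit of motion | $\sin^2(r/2)$ | stereographic | 1 |
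| Deviation from the pitch-yaw velocity field | $\dfrac{\sin r-r\cos r}{r+\sin r}$ | rescaled PY | 2 |
| Change of the distance between two points | $2\sin(r/2)-\sin r$ | equal-area | 3 |
| Deviation from the nearest rotation | $r^3/8+O(r^5)$ | stereographic, to this order | 4 |

The second row concerns all $C^1$ embeddings, and the others concern all continuous warps. Theorem 2, Corollary 1 and Proposition 2 give uniqueness statements. They also show that the PY warp is strictly suboptimal in the first and third rows for every $r$.

**Limitations.** Theorem 4 is sharp only asymptotically. Our lower bounds apply to any field of view containing the given cap, but we prove them sharp only for circular fields of view. The results concern the symmetry built into a network, and we make no claim about accuracy after training.

## 2 Warps and their translations

Write $\mathbb R^3=\mathbb C\times\mathbb R$ and represent viewing directions by unit vectors
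$$p(\vartheta,t)=(e^{it}\sin\vartheta,\ \cos\vartheta),$$
with polar angle $\vartheta$ and azimuth $t$. The principal point is $o=(0,1)$. The field of view is the cap $D_r=\{\vartheta\le r\}$, where $0<r<\pi/2$, and we call its boundary the *rim*. Throughout,
$$s=\sin(r/2),\qquad c=\cos(r/2),\qquad \tau=\tan(r/2).$$
As in [1], distances are Euclidean distances in $\mathbb R^3$. A rim point is at distance $2s$ from $o$. Two rim points whose azimuths differ by $\beta$ are at distance $2\sin r\,|\sin(\beta/2)|$.

**Definition 1.** A *warp* is a continuous injection $W:D_r\to\mathbb C$ with $W(o)=0$. It is *regular* if it is $C^1$ up to the rim and its differential is everywhere invertible. For $a\in\mathbb C$, the *translation* $T_a(y)=W^{-1}(W(y)+a)$ is defined whenever $W(y)+a\in W(D_r)$.

Composing $W$ with an invertible real-linear map only relabels its translations. The standard examples are *azimuthal*, that is, of the form $W(p(\vartheta,t))=\rho(\vartheta)e^{it}$:

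| Warp | pinhole $W_{\rm pin}$ | stereographic $W_{\rm st}$ | pitch-yaw $W_{\rm PY}$ | equal-area $W_{\rm ea}$ |
|---|---|---|---|---|
| $\rho(\vartheta)$ | $\tan\vartheta$ | $\tan(\vartheta/2)$ | $\vartheta$ | $2\sin(\vartheta/2)$ |

For these warps, each side of a regular hexagon on the rim is a translate of a radius. On the sphere, however, the side has length $\sin r$ and the radius has the larger length $2s$. We now show that enough of this configuration survives under every warp.

**Lemma 1.** *Let $\gamma:[t_0,t_3]\to\mathbb C\setminus\{0\}$ be continuous, with $\gamma(t_3)=-\gamma(t_0)$. Then there are $t_0\le t_1\le t_2\le t_3$ with $\gamma(t_1)-\gamma(t_2)=\gamma(t_0)$.*

*Proof.* Consider $g(u,u')=\gamma(u)-\gamma(u')-\gamma(t_0)$ on the triangle $t_0\le u\le u'\le t_3$. Along the three edges
$$(t_0,t_0)\to(t_0,t_3)\to(t_3,t_3)\to(t_0,t_0),$$
it equals $-\gamma(u')$, $\gamma(u)$ and $-\gamma(t_0)$, respectively. Its total change of argument is thus twice that of $\gamma$, and the latter is an odd multiple of $\pi$. The winding number is nonzero, so $g$ has a zero. ∎

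**Proposition 1.** *For every warp $W$ there are azimuths $t_0\le t_1\le\dots\le t_6=t_0+2\pi$ such that the points $p_k=p(r,t_k)$ and $v_k=W(p_k)$ satisfy*
$$v_3=-v_0,\qquad v_1-v_2=v_0=v_5-v_4. \tag{1}$$
*In particular, any two consecutive points $p_k,p_{k+1}$ can be labeled $y,z$ so that $W(z)-W(y)=W(x)$ for some rim point $x$.*

*Proof.* Let $\gamma(t)=W(p(r,t))$, and let $\Gamma$ be its image. By invariance of domain, $W$ maps the interior of $D_r$ to a bounded open set $U\ni0$ with boundary $\Gamma$.

If $v\in\Gamma$ has least modulus, then $-v\in\overline U$. If $v\in\Gamma$ has greatest modulus, then $-v\notin U$. The connected set $-\Gamma$ therefore meets $\Gamma$. This gives $t_0<t_3<t_0+2\pi$ with $\gamma(t_3)=-\gamma(t_0)$.

Applying Lemma 1 on $[t_0,t_3]$ and on $[t_3,t_6]$ gives (1). The six differences $v_{k+1}-v_k$ are then $v_2,-v_0,-v_1,v_5,v_0,-v_4$, which proves the last claim. ∎

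## 3 Approximating pitch-yaws

A *pitch-yaw* is a rotation about an axis perpendicular to $o$. For $x\in D_r$, let $R_x$ be the pitch-yaw with $R_xo=x$.

### 3.1 Finite rotations

Following [1], we compare $R_x$ with the translation that also takes $o$ to $x$. Call $(x,y,z)\in D_r^3$ an *additive triple* if $W(x)+W(y)=W(z)$, so that this translation takes $y$ to $z$.

**Definition 2.** The *pitch-yaw error* of $W$ is
$$E(W)=\sup\frac{|z-R_xy|}{|x-o|},$$
where the supremum is over additive triples with $x\ne o$.

**Theorem 1.** *The least value of $E(W)$ is $\sin^2(r/2)$, and $W_{\rm st}$ attains it. More precisely:*

*(i) Every warp has an additive triple with $x$ on the rim and $|z-R_xy|\ge2s^3$.*

*(ii) Every additive triple of $W_{\rm st}$ satisfies*
$$|z-R_xy|=\tfrac14\,|x-o|\,|y-o|\,|z-o|.$$

*Proof.* Let $\xi,\eta,\zeta$ be the images of $x,y,z$ under $W_{\rm st}$. In these coordinates $R_xy$ is $(\xi+\eta)/(1-\bar\xi\eta)$, and
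$$|y-z|=\frac{2|\eta-\zeta|}{\sqrt{(1+|\eta|^2)(1+|\zeta|^2)}}. \tag{2}$$
Since $|1-\bar\xi\eta|^2+|\xi+\eta|^2=(1+|\xi|^2)(1+|\eta|^2)$, we obtain
$$|z-R_xy|=\frac{2\,|\zeta-\xi-\eta-\bar\xi\eta\zeta|}{\sqrt{(1+|\xi|^2)(1+|\eta|^2)(1+|\zeta|^2)}}. \tag{3}$$
Setting $\zeta=\xi+\eta$ proves (ii).

For (i), take the points of Proposition 1. The largest gap $t_{k+1}-t_k$ is at least $\pi/3$.

*Case 1: the largest gap is at most $5\pi/3$.* Its endpoints $y,z$ belong to an additive triple of rim points. Formula (3) is unchanged by a common shift of the azimuths, so we may write
$$\xi=\tau e^{-i\alpha},\qquad\eta=\tau e^{i\beta},\qquad\zeta=\tau,\qquad\text{with }|\sin(\beta/2)|\ge\tfrac12.$$
The number
$$1-e^{-i\alpha}-e^{i\beta}-e^{i(\alpha+\beta)}=-2e^{i\beta/2}\bigl(\cos(\alpha+\beta/2)+i\sin(\beta/2)\bigr)$$
has modulus at least $1$. As $\tau<1$, the triangle inequality gives
$$\bigl|1-e^{-i\alpha}-e^{i\beta}-\tau^2e^{i(\alpha+\beta)}\bigr|\ge1-(1-\tau^2)=\tau^2.$$
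By (3), $|z-R_xy|\ge2\tau^3(1+\tau^2)^{-3/2}=2s^3$.

*Case 2: the largest gap exceeds $5\pi/3$.* Then all six azimuths lie in an arc shorter than $\pi/3$. For the additive triple $(p_0,p_3,o)$ we have $\zeta=0$ and $|\xi+\eta|\ge\sqrt3\,\tau$. By (3), its error is at least $2\sqrt3\,sc>2s^3$. ∎

**Remark 1.** The theorem also shows that the least worst-case value of $|z-R_xy|$ itself is $2\sin^3(r/2)$. For a $90^\circ$ field of view, every warp thus misplaces some point by at least $6.4^\circ$.

### 3.2 Infinitesimal rotations

Let $W$ be regular. The translations $T_{\epsilon a}$ have velocity field $X_a(y)=(dW_y)^{-1}a$ at $\epsilon=0$. Let $K_a$ be the velocity field of the pitch-yaw motion that moves $o$ with velocity $a\in\mathbb C$.

At $y=p(\vartheta,t)$, use the orthonormal frame $f_1=\partial_\vartheta p$, $f_2=(ie^{it},0)$. For $a=(a_1+ia_2)e^{it}$ we have
$$K_a(y)=\langle y,o\rangle a-\langle y,a\rangle o=a_1f_1+a_2\cos\vartheta\,f_2. \tag{4}$$

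**Definition 3.** The *flow error* of a regular warp is
$$F(W)=\max_{y\in D_r}m_W(y),\qquad m_W(y)=\max_{|a|=1}|X_a(y)-K_a(y)|.$$

Unlike $E$, the quantity $F$ changes when $W$ is composed with a linear map. Minimizing it therefore also optimizes the linear correspondence between translations and pitch-yaws. For an azimuthal warp, (4) gives
$$m_W=\max\left\{\left|1-\frac1{\rho'(\vartheta)}\right|,\ \left|\frac{\sin\vartheta}{\rho(\vartheta)}-\cos\vartheta\right|\right\}. \tag{5}$$

**Theorem 2.** *Every regular warp satisfies*
$$F(W)\ge\lambda:=\frac{\sin r-r\cos r}{r+\sin r}.$$
*Equality holds if and only if $W=W_{\rm PY}/(1-\lambda)$.*

We derive this from a comparison lemma in which the error bound may vary across the image.

**Lemma 2.** *Let $W$ be regular, and suppose that $m_W(p(\vartheta,t))\le M(\vartheta)$ for a continuous function $M:[0,r]\to[0,1)$. Put $\rho(\vartheta)=\int_0^\vartheta(1-M(u))^{-1}\,du$. Then*
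$$\rho(r)\ge\frac{\sin r}{\cos r+M(r)}.$$
*If equality holds, then $W(p(\vartheta,t))=\rho(\vartheta)e^{it}$ on all of $D_r$.*

*Proof.* Write $\gamma(t)=W(p(r,t))$. On $D_r\setminus\{o\}$, consider the continuous vector field whose value at $p(\vartheta,t)$ is $-X_{e^{it}}$. By (4), its $f_1$-component is at most $-(1-M(\vartheta))<0$. By Peano's theorem, each rim point starts an integral curve, which continues until it reaches $o$.

Along such a curve, $\rho(\vartheta)$ decreases at rate at least $1$, while the image under $W$ moves at unit speed. Hence
$$|\gamma(t)|\le\rho(r). \tag{6}$$

Next write $\gamma'(t)=(a_1(t)+ia_2(t))e^{it}$. At $p(r,t)$ we have $X_{\gamma'(t)}=\sin r\,f_2$, so
$$a_1^2+(\sin r-a_2\cos r)^2\le M(r)^2(a_1^2+a_2^2).$$
Since $M(r)<1$, it follows that
$$|\sin r-a_2\cos r|\le M(r)|a_2|. \tag{7}$$
Thus $|a_2|\ge\sin r/(\cos r+M(r))$, and by continuity $a_2$ has constant sign. Integration by parts gives
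$$\int_0^{2\pi}a_2\,dt=\operatorname{Im}\int_0^{2\pi}\gamma'e^{-it}\,dt=\operatorname{Re}\int_0^{2\pi}\gamma e^{-it}\,dt. \tag{8}$$
Together with (6), this proves the inequality.

Suppose that equality holds. Then $|a_2|=\sin r/(\cos r+M(r))$ everywhere, and (7) forces $a_2>0$. By (6) and (8), $\gamma(t)=\rho(r)e^{it}$.

The image of the integral curve from $p(r,t)$ now joins $\rho(r)e^{it}$ to $0$ and has length at most $\rho(r)$. It is therefore a straight segment with constant velocity $-e^{it}$. By the definition of the vector field, the integral curve has constant azimuth $t$. Since it takes time $\rho(r)$, the function $\rho(\vartheta)$ decreases at rate exactly $1$ along it. This gives the formula for $W$. ∎

*Proof of Theorem 2.* The number $\lambda\in(0,1)$ satisfies
$$\frac r{1-\lambda}=\frac{\sin r}{\cos r+\lambda}.$$
If $F(W)\le\lambda$, Lemma 2 applies with $M\equiv\lambda$ and with equality. Hence $W=W_{\rm PY}/(1-\lambda)$.

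For this warp, the first entry of (5) equals $\lambda$. The second is the absolute value of
$$\Bigl(\frac{\sin\vartheta}\vartheta-\cos\vartheta\Bigr)-\lambda\frac{\sin\vartheta}\vartheta=\int_0^1u\vartheta\sin(u\vartheta)\,du-\lambda\frac{\sin\vartheta}\vartheta .$$
This function increases from $-\lambda$ to $\lambda$ on $[0,r]$, so $F(W)=\lambda$. ∎

**Remark 2.** Without rescaling, $F(W_{\rm PY})=\sin r/r-\cos r=(1+\sin r/r)\lambda$. The grid of [1] is thus optimal for infinitesimal motions, and for moderate $r$ the rescaling nearly halves its error.

Lemma 2 also singles out the stereographic warp in Theorem 1.

**Corollary 1.** *(i) For every $r$,*
$$E(W_{\rm pin})\ge\sin^2r>s^2\qquad\text{and}\qquad E(W_{\rm PY})\ge\frac{\sin r}r-\cos r>s^2.$$

*(ii) A regular warp that minimizes $E$ on every cap $D_{r'}$, $0<r'\le r$, is $W_{\rm st}$ followed by a linear map.*

*Proof.* Let $W$ be regular. After composing with a linear map, we may assume $dW_o=\mathrm{id}$. For $|a|=1$ and $x_\epsilon=W^{-1}(\epsilon a)$, we have $|x_\epsilon-o|/\epsilon\to1$ as $\epsilon\downarrow0$. At each interior point $y$,
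$$\frac{T_{\epsilon a}y-R_{x_\epsilon}y}{\epsilon}\longrightarrow X_a(y)-K_a(y).$$
Hence $F(W)\le E(W)$. Part (i) follows from (5), since $r<2\tau$ gives $\sin r/r>c^2=\cos r+s^2$.

In (ii), applying $F\le E$ on each cap gives $m_W\le M(\vartheta):=\sin^2(\vartheta/2)$. For this $M$ we have $\rho(\vartheta)=2\tan(\vartheta/2)$ and $\sin r/(\cos r+M(r))=2\tau$. Equality holds in Lemma 2, so $W=2W_{\rm st}$. ∎

## 4 Approximating rigidity

A translation might be far from its matching pitch-yaw and still be close to another rotation. We therefore turn to two errors that do not prescribe a rotation.

### 4.1 Preserving distances

**Definition 4.** The *rigidity defect* of $W$ is
$$\Delta(W)=\sup\bigl|\,|T_ay-T_ay'|-|y-y'|\,\bigr|,$$
where the supremum is over all $a$ and all $y,y'$ in the domain of $T_a$.

**Theorem 3.** *The least value of $\Delta(W)$ is $2\sin(r/2)-\sin r$, and $W_{\rm ea}$ attains it.*

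*Proof.* In Proposition 1, the smallest gap is at most $\pi/3$. Its endpoints satisfy $|y-z|\le\sin r$ and $W(z)-W(y)=W(x)$ for a rim point $x$. The translation $T_{W(y)}$ takes $(o,x)$ to $(y,z)$, so $\Delta(W)\ge2s-\sin r$.

For the upper bound, let $\ell=|W_{\rm ea}(y)-W_{\rm ea}(y')|$. Translations preserve $\ell$, and $2s-\sin r=2s(1-c)$. It therefore suffices to prove
$$0\le|y-y'|-c\ell\le2s(1-c)\qquad\text{for all }y,y'\in D_r. \tag{9}$$
Let $\kappa,\kappa'\in[c,1]$ be the cosines of half the polar angles of $y,y'$. By (2), $|y-y'|=|\kappa'W_{\rm ea}(y)-\kappa W_{\rm ea}(y')|$. Expanding the square and using $|W_{\rm ea}(y)|^2=4(1-\kappa^2)$, we get
$$|y-y'|^2=\kappa\kappa'\ell^2+4(\kappa-\kappa')^2(1+\kappa\kappa').$$
This proves the first inequality of (9).

It also shows that, for fixed polar angles, $|y-y'|-c\ell$ is convex in $\ell$. The maximum thus occurs when the azimuths are equal or opposite. In that case, for some $|\nu|\le\mu\le r/2$,
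$$|y-y'|=2\sin(\mu+\nu),\qquad \ell=2\sin\mu+2\sin\nu=4\sin\tfrac{\mu+\nu}2\cos\tfrac{\mu-\nu}2 .$$
Increasing $\mu$ with $\mu+\nu$ fixed does not increase $\ell$, so we may take $\mu=r/2$. Then
$$|y-y'|-c\ell=2s(\cos\nu-c)\le2s(1-c).\qquad∎$$

**Proposition 2.** *(i) For no $r$ does $W_{\rm PY}$ or $W_{\rm pin}$ minimize $\Delta$.*

*(ii) A regular warp that minimizes $\Delta$ on every cap $D_{r'}$, $0<r'\le r$, is $W_{\rm ea}$ followed by a linear map.*

The proof is in Section A.1. It shows that optimality forces the inscribed hexagons to be regular, and then recovers the warp by differentiating at these hexagons.

### 4.2 The nearest rotation

Finally, we measure directly how far the translations are from the rigidity preserving transformations:
$$N(W)=\sup_a\ \min_{R\in\mathrm{SO}(3)}\ \max_y\ |T_ay-Ry|.$$
Here $a$ ranges over the vectors for which $T_a$ has nonempty domain, and $y$ ranges over that domain.

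The triangle inequality gives $\Delta(W)\le2N(W)$. By Theorem 3, $N(W)\ge s(1-c)$ for every $r$. For small $r$, the optimum is asymptotically twice this bound.

**Theorem 4.** *As $r\to0$,*
$$\inf_WN(W)=\frac{r^3}8+O(r^5).$$
*The upper bound is given by the stereographic warp, for which $N(W_{\rm st})\le\tau^3/(1-\tau^2)$ for every $r$.*

The proof is in Section A.2. For the lower bound, we average the errors of six translations over one hexagon.

## 5 Conclusions

We have found the exact limits of resampling as a way to obtain rotation equivariance on a circular field of view, under three worst-case criteria. The PY grid is the optimal choice for infinitesimal rotations. For finite rotations the stereographic grid has strictly smaller error per unit of motion, and the equal-area grid preserves distances strictly better. Rectangular fields of view, and the exact value of $\inf_W N(W)$, remain open.

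## A Proofs

### A.1 Proposition 2

**Lemma 3.** *Let $W$ be regular, with $dW_o=\mathrm{id}$ and $\Delta(W)=2s-\sin r$. Suppose that $\gamma(t)=W(p(r,t))$ satisfies*
$$\gamma(t+\pi/3)-\gamma(t+2\pi/3)=\gamma(t)\qquad\text{for all }t. \tag{10}$$
*Then $\gamma(t)=2se^{it}$.*

*Proof.* Fix $t$. For $(u,u')$ near $(t+\pi/3,t+2\pi/3)$, put
$$y=W^{-1}\bigl(\gamma(t)-\gamma(u)+\gamma(u')\bigr).$$
A translation takes $(y,p(r,t))$ to $(p(r,u'),p(r,u))$. Hence
$$|p(r,t)-y|-2\sin r\,\sin\tfrac{u'-u}2\le2s-\sin r.$$
Equality holds at $(t+\pi/3,t+2\pi/3)$, where $y=o$, so both partial derivatives of the left side vanish there. The tangential gradient of $y\mapsto|p(r,t)-y|$ at $o$ is $-ce^{it}$. We obtain
$$\langle e^{it},\gamma'(t+\pi/3)\rangle=\langle e^{it},\gamma'(t+2\pi/3)\rangle=-\sqrt3\,s.$$
Since $t$ is arbitrary, $\gamma'(u)$ has inner product $-\sqrt3\,s$ with both $e^{i(u-\pi/3)}$ and $e^{i(u-2\pi/3)}$. Thus $\gamma'(u)=2sie^{iu}$. By (10), the constant of integration is zero. ∎

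*Proof of Proposition 2.* The warps in (i) satisfy (10) and have $dW_o=\mathrm{id}$. Since $2s<r<\tan r$, Lemma 3 proves (i).

For (ii), normalize $dW_o=\mathrm{id}$. Let $r_1\ge0$ be the largest radius such that $W=W_{\rm ea}$ on $D_{r_1}$, and suppose that $r_1<r$. Put $s'=\sin(r'/2)$. As $r'\downarrow r_1$, regularity gives
$$\frac{\max_{D_{r'}}|W-W_{\rm ea}|}{s'}\to0,\qquad \frac{W(p(r',t))}{2s'}\to e^{it}\ \text{ in }C^1. \tag{11}$$
When $r_1=0$, this uses $dW_o=\mathrm{id}$.

For $r'$ close to $r_1$, the image $\Gamma$ of the rim of $D_{r'}$ is therefore a polar graph $\{g(u)e^{iu}\}$, and $W(D_{r'})$ is the region it bounds. Let $\Gamma_0$ be the polar graph of $\min\{g(u),g(u+\pi)\}$. Then
$$\Gamma_0=-\Gamma_0,\qquad\Gamma_0\subset W(D_{r'}),\qquad\Gamma_0\subset\Gamma\cup(-\Gamma).$$

Choose any $v_0\in\Gamma_0$. Apply Lemma 1 to the counterclockwise arc of $\Gamma_0$ from $v_0$ to $-v_0$, obtaining $v_1,v_2$ with $v_1-v_2=v_0$. Put $v_{k+3}=-v_k$ and $p_k=W^{-1}(v_k)$, with indices modulo $6$. Each difference $v_{k+1}-v_k=v_{k+2}$ lies in $\Gamma\cup(-\Gamma)$. Optimality on $D_{r'}$ thus gives
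$$|p_k-p_{k+1}|\ge2s'-(2s'-\sin r')=\sin r'. \tag{12}$$

By (11), all the ratios $|v_k|/(2s')$ tend to $1$, so the hexagon $(v_k)$ becomes regular as $r'\downarrow r_1$. By (11) again, the polar angles $\vartheta_k\le r'$ of the $p_k$ satisfy $\vartheta_k/r'\to1$, and their successive azimuth gaps $\delta_k$ tend to $\pi/3$. These limits are uniform in $v_0$, and $\sum_k\delta_k=2\pi$.

The inner product
$$\langle p_k,p_{k+1}\rangle=\cos\vartheta_k\cos\vartheta_{k+1}+\sin\vartheta_k\sin\vartheta_{k+1}\cos\delta_k$$
is strictly decreasing in $\vartheta_k$ as long as $\tan\vartheta_k>\tan\vartheta_{k+1}\cos\delta_k$, and likewise with the two angles exchanged. For $r'$ close to $r_1$, moving both points out to the rim therefore strictly increases their distance, unless both are already there.

By (12), it follows that $\delta_k\ge\pi/3$, with equality only if both points are on the rim. The gaps sum to $2\pi$, so all of them equal $\pi/3$ and all the $p_k$ are on the rim.

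As $v_0$ was arbitrary, $\Gamma_0=\Gamma$ and (10) holds at radius $r'$. By Lemma 3, $W=W_{\rm ea}$ on the rim of $D_{r'}$ for all $r'$ slightly larger than $r_1$. This contradicts the choice of $r_1$. ∎

### A.2 Theorem 4

*Proof of the upper bound.* Take $W=W_{\rm st}$. By symmetry we may assume $a=2\tau h$ with $0\le h\le1$. Let $\eta$ and $\zeta=\eta+a$ be the stereographic coordinates of $y$ and $T_ay$. Let $R$ be the pitch-yaw taking $o$ to the point with coordinate $b=a/(1-\tau^2h)$. Formula (3) does not require this point to lie in $D_r$, and it gives
$$|T_ay-Ry|\le2|a-b-b\eta\zeta|=2b\,|\eta\zeta+\tau^2h|.$$

We claim that $|\eta\zeta+\tau^2h|\le\tau^2(1-h)$ whenever $|\eta|,|\zeta|\le\tau$. By the maximum modulus principle and the symmetry $(\eta,\zeta)\mapsto(-\zeta,-\eta)$, it suffices to consider $\zeta=\tau e^{it}$ with $q=\cos t\in[h,1]$. There,
$$\tau^{-4}|\eta\zeta+\tau^2h|^2=\bigl((1+h)q-2h\bigr)^2+(1-h)^2(1-q^2).$$
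The right side is convex in $q$ and equals $(1-h)^2$ at both $q=h$ and $q=1$. This proves the claim. Consequently,
$$|T_ay-Ry|\le\frac{4h(1-h)\tau^3}{1-\tau^2h}\le\frac{\tau^3}{1-\tau^2}=\frac{r^3}8+O(r^5).\qquad∎$$

*Proof of the lower bound.* Let $r$ be small and put $\varepsilon=N(W)$. We may assume $\varepsilon\le r^3$, so that $\Delta(W)\le2r^3$. All implied constants are absolute.

*Step 1: a centrally symmetric hexagon.* Define $r'=r+O(r^3)$ by $2\sin(r'/2)=2s-3r^3$. If $x\in D_{r'}$ and $W(y)=-W(x)$, a translation takes $(y,o)$ to $(o,x)$, and hence $|y-o|<2s$. The connected set $-W(D_{r'})$ therefore contains $0$ and avoids the image of the rim of $D_r$. It follows that $-W(D_{r'})\subset W(D_r)$.

Apply Proposition 1 on $D_{r'}$. Each of its six sides is a translate of a radius, and so has length $r+O(r^3)$. Each gap is thus within $O(r^2)$ of $\pi/3$ or of $5\pi/3$. As the gaps sum to $2\pi$, the first alternative always holds.

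Keep $v_0,\dots,v_3$, redefine $v_4=-v_1$ and $v_5=-v_2$, and put $p_k=W^{-1}(v_k)\in D_r$. With indices modulo $6$, we now have $v_{k+3}=-v_k$ and $v_k+v_{k+2}=v_{k+1}$. Thus $T_{v_k}$ takes
$$S_k=(o,p_{k+3},p_{k+2},p_{k+4})\quad\text{to}\quad S_k'=(p_k,o,p_{k+1},p_{k+5}). \tag{13}$$

*Step 2: the hexagon is nearly regular.* Since $\Delta(W)\le 2r^3$, all the distances $|p_k-o|$ and $|p_k-p_{k+1}|$ equal $r+O(r^3)$. The polar angle of $p_k$ is therefore $r+d_k$ with $d_k=O(r^3)$, and successive azimuths differ by $\pm\pi/3+O(r^2)$.

The sign is that of $\det(o,p_k,p_{k+1})$, whose absolute value is $\frac{\sqrt3}2r^2+O(r^4)$. Rotations preserve determinants, so (13) gives
$$\det(o,p_{k+2},p_{k+3})=\det(o,p_k,p_{k+1})+O(r^3).$$
The signs are positive for $k=0,1$, and hence for all $k$. The azimuth gaps are thus $\pi/3+\delta_k$, with $\delta_k=O(r^2)$ and $\sum_k\delta_k=0$.

We have
$$|p_k-p_{k+1}|^2=4\sin^2\tfrac{d_k-d_{k+1}}2+4\sin(r+d_k)\sin(r+d_{k+1})\sin^2\bigl(\tfrac\pi6+\tfrac{\delta_k}2\bigr).$$
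Expanding this and $|p_k-o|=2\sin\frac{r+d_k}2$ gives
$$|p_k-p_{k+1}|=\sin r+\tfrac12(d_k+d_{k+1})+\tfrac{\sqrt3}2r\delta_k+O(r^5),\qquad |p_k-o|=2s+d_k+O(r^5).$$
The terms in $d_k$ and $\delta_k$ cancel in the sum
$$G:=\sum_{k=0}^5\bigl(|p_k-o|-|p_k-p_{k+1}|\bigr)=6(2s-\sin r)+O(r^5)=\tfrac34r^3+O(r^5). \tag{14}$$

*Step 3: comparison with rotations.* On $(\mathbb R^3)^4$, consider the rotation-invariant function
$$\Phi(y_1,y_2,y_3,y_4)=|y_1-y_3|+|y_1-y_4|-|y_2-y_3|-|y_2-y_4|.$$
Suppose that each $y_j$ is within $r^3$ of the corresponding point of $S_k'$. Then $|y_3-y_4|=\sqrt3\,r+O(r^3)$, and the other five distances are $r+O(r^3)$.

The gradients of $\Phi$ in $y_1$ and $y_2$ are then sums of two unit vectors at angle $2\pi/3+O(r^2)$. The gradients in $y_3$ and $y_4$ are differences of two unit vectors at angle $\pi/3+O(r^2)$. All four have norm $1+O(r^2)$.

By (13), some rotation takes each point of $S_k$ to within $\varepsilon$ of the corresponding point of $S_k'$. The mean value theorem gives
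$$\Phi(S_k)-\Phi(S_k')\le4\varepsilon\bigl(1+O(r^2)\bigr).$$
Since $\sum_k\Phi(S_k)=2G$ and $\sum_k\Phi(S_k')=-2G$, summing over $k$ yields $4G\le24\varepsilon(1+O(r^2))$. By (14), $\varepsilon\ge r^3/8-O(r^5)$. ∎
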